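# Perfect Secrecy at No Rate Loss for the Broadcast Channel with Feedback and Mutual Secrecy Requirement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the broadcast channel with mutual secrecy requirement (BC-MSR), each of two receivers must decode its own message and remain ignorant of the other one. Dai, Yu and Ma studied this model under weak secrecy, with noiseless feedback from both receivers and a randomized encoder. We prove that, for every memoryless channel with finite alphabets, the whole weak secrecy capacity region of their model is achievable with vanishing error probability and exactly zero leakage. The leakage stays exactly zero when the code is run over any other memoryless channel with the same alphabets, so the channel law is needed only for reliability. Feedback from the eavesdropping receiver is essential: without it, the perfectly secret rate can fall to zero. We also show that the secret key based region of Dai, Yu and Ma always contains half of the capacity region, and that this factor is sharp. For their Blackwell-type example with noise level $p\to0$, we determine the secrecy sum capacity up to $O(p)$.

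## I. Introduction

Shannon [1] called a system perfectly secret if the eavesdropper's observation is independent of the message. For noisy channels, Wyner [2] and Csiszár and Körner [3] asked only that the leakage per channel use vanish. This is now called weak secrecy. Maurer and Wolf [4] showed that the total leakage can be made to vanish at the same rates. Making it equal to zero is usually impossible. For example, an eavesdropper whose channel matrix has linearly independent rows can detect, with some small advantage, any change in the input distribution. Mojahedian, Gohari and Aref proved that weak and perfect secrecy are equivalent in two noiseless settings, namely index coding and networks restricted to linear codes [5], [6].

For the wiretap channel with feedback, Ahlswede and Cai [7] extracted a key from the legitimate receiver's output. Bassi, Piantanida and Shamai [8] extended this approach to generalized feedback under strong secrecy. The BC-MSR without feedback was studied by Liu et al. [9], and recently under strong secrecy by Belzig et al. [10]. With feedback, Czap et al. [11] solved the two-receiver packet erasure channel with public acknowledgments, and Yang et al. [12] found the secure degrees of freedom of multi-antenna channels with delayed state information. All these works allow a small positive leakage.

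Dai, Yu and Ma [13] considered the general discrete memoryless BC-MSR with noiseless feedback from both receivers. They used the feedback to form keys and cooperative messages, and worked under weak secrecy. In their model each receiver is also the eavesdropper on the other message. The transmitter therefore knows exactly what each eavesdropper has seen.

This permits a further use of feedback: the transmitter can compute the bias of each key, as seen by the other receiver, and cancel it. We prove the following for finite alphabets.

1. Every weakly achievable rate pair is achievable with perfect secrecy, and the secrecy holds over all memoryless channels with the given alphabets (Theorem 1).
2. This fails without feedback from the eavesdropping receiver. For conditionally independent outputs and an eavesdropper of full row rank, we find the exact single-message rate that survives (Theorem 2).
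3. No scheme improves the secret key based region of [13] by more than a factor of two, and this factor is attained (Theorem 3).
4. The sum-rate gap left open in the Blackwell-type example of [13] is closed up to $O(p)$ at low noise (Theorem 4).

The main difficulty is that two keys must be corrected at once. One key can be corrected by a standard coupling with a uniform variable. However, the correction of the first key depends on the second receiver's output, so it reveals something about the second key, and conversely. Lemma 4 removes this interaction exactly.

Several ingredients are borrowed. Balanced colorings and the passing of keys from block to block come from [7]. Repeating a weakly secret code and then hashing comes from [4]. Conditioning on a type to obtain exact uniformity under an unknown law goes back to Elias [14]. Lemma 3 uses the path method for finite groups, as in [15]. Lemma 4 resembles Holenstein's conversion of almost non-signaling distributions into non-signaling ones [16], but here the joint law of the two observations cannot be changed.

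Section II contains the tools, including the key extraction lemma. Section III states the model and the main results, and Section IV proves Theorem 1. Section V treats two examples, and Section VI concludes.

## II. Preliminaries

### A. Notations and Basic Lemmas

Logarithms have base 2, and $h$ is the binary entropy function. For $j\in\{1,2\}$ let $\bar j=3-j$. Bold letters denote sequences of length $n$. For a real function $u$ on a finite set, $\|u\|=\max|u|$.

Fix finite alphabets $\mathcal A_1,\mathcal A_2$. For a joint type $\theta$ of length $n$, let $\Omega_\theta\subseteq\mathcal A_1^n\times\mathcal A_2^n$ be its type class, and let $H_\theta$ denote entropy under $\theta$. We use three standard facts [17, Ch. 2].

- **(T1)** An i.i.d. sequence with any law, conditioned on its type, is uniform on the type class.
- **(T2)** There are at most $(n+1)^{|\mathcal A_1||\mathcal A_2|}$ joint types. A type of entropy $H$ has at most $2^{nH}$ sequences.
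- **(T3)** Each $\mathbf a_{\bar j}$ that occurs in $\Omega_\theta$ is paired there with at least $(n+1)^{-|\mathcal A_1||\mathcal A_2|}2^{nH_\theta(A_j|A_{\bar j})}$ sequences $\mathbf a_j$.

For a function $u$ on $\Omega_\theta$, let $E_ju$ be its conditional expectation given $\mathbf a_j$ under the uniform distribution.

Fix $\delta>0$. Key sets $\mathcal K_1,\mathcal K_2$ of sizes $L_1,L_2$ are *admissible* for $\theta$ if, for each $j$,

$$L_j=1\quad\text{or}\quad \log L_j\le n\big(H_\theta(A_j|A_{\bar j})-\delta\big).\tag{2.1}$$

In Lemmas 1 and 4, "large $n$" means $n\ge n_0(|\mathcal A_1|,|\mathcal A_2|,\delta)$.

**Lemma 1 (Balanced coloring, cf. [7]).** For large $n$, every $\theta$ and all admissible key sets, there are maps $f_j:\mathcal A_j^n\to\mathcal K_j$ such that the functions $\chi_j^k=L_j\mathbf 1\{f_j(\mathbf a_j)=k\}$ satisfy

$$\|E_{\bar j}\chi_j^k-1\|\le n^{-5}\qquad(j=1,2,\ k\in\mathcal K_j).\tag{2.2}$$

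*Proof.* The case $L_j=1$ is trivial. Otherwise choose the values of $f_j$ independently and uniformly. By (T3), each $\mathbf a_{\bar j}$ has at least $L_j2^{n\delta/2}$ partners. By Chernoff's bound, the inequality fails at a given $(\mathbf a_{\bar j},k)$ with probability at most $2\exp(-n^{-10}2^{n\delta/2}/3)$. There are at most $(|\mathcal A_1||\mathcal A_2|)^n$ such pairs, so a union bound finishes the proof. ∎

The next lemma is needed only in Section V.

**Lemma 2 (Marton coding, [18, Thm. 8.3] and its proof).** Let $(U_1,U_2)\to X\to(Y_1,Y_2)$ be a Markov chain. Suppose that $0\le r_j<I(U_j;Y_j)$ and

$$r_1+r_2<I(U_1;Y_1)+I(U_2;Y_2)-I(U_1;U_2).$$

Then there are codes without feedback, with rates tending to $(r_1,r_2)$ and vanishing error probability, of the following form. Each message pair determines a pair $(u_1^N,u_2^N)$, whose type tends to $P(u_1,u_2)$ uniformly in the messages. The input is then drawn letter by letter from $P(x|u_1,u_2)$.

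Here a message pair for which the usual encoder fails is assigned an arbitrary typical pair.

### B. The Secret Key Based Region

Let $\mathcal C^{\rm key}$ be the region of [13, Thm. 3]. It is the closure of the set of nonnegative pairs that satisfy, for some $P(q)P(u_1,u_2|q)P(x|u_1,u_2)$ and for $j=1,2$,

$$\begin{aligned}
R_j&\le\big[I(U_j;Y_j|Q)-I(U_1;U_2|Q)-I(U_j;Y_{\bar j}|Q,U_{\bar j})\big]^++H(Y_j|Q,U_1,U_2,Y_{\bar j}),\\
R_j&\le I(U_j;Y_j|Q),\\
R_1+R_2&\le\min_i I(Q;Y_i)+I(U_1;Y_1|Q)+I(U_2;Y_2|Q)-I(U_1;U_2|Q).
\end{aligned}\tag{2.3}$$

We use this region only for comparison.

### C. Exact Extraction of Two Keys

We first show that two small conditional expectations can be cancelled together by one small function.

**Lemma 3.** For every joint type $\theta$ there is a linear map $\Lambda$ on the real functions on $\Omega_\theta$ such that, for all $u$,

$$E_1\Lambda u=E_1u,\qquad E_2\Lambda u=E_2u,\qquad \|\Lambda u\|\le 9n^2\max_j\|E_ju\|.\tag{2.4}$$

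*Proof.* Fix $\omega=(\mathbf b_1,\mathbf b_2)\in\Omega_\theta$. The symmetric group $S_n$ acts transitively on $\Omega_\theta$ by permuting coordinates. Let $G_j$ be the stabilizer of $\mathbf b_j$, and let $G$ be the group generated by $G_1$ and $G_2$.

For functions on $S_n$ put $(T_\gamma v)(\pi)=v(\pi\gamma)$, so that $T_\gamma T_{\gamma'}=T_{\gamma\gamma'}$. Identify a function $u$ on $\Omega_\theta$ with the function $\pi\mapsto u(\pi\omega)$. The functions obtained in this way are those fixed by all $T_\gamma$ with $\gamma\in G_1\cap G_2$. On them, $E_j$ is the average of $T_\gamma$ over $G_j$, and we extend $E_j$ to all functions on $S_n$ by this formula. Let $E_0$ and $E_G$ be the corresponding averages over $G_1\cap G_2$ and over $G$.

We claim that every $\gamma\in G$ is a product of at most $2n^2$ elements of $G_1\cup G_2$. Join two coordinates $s,t$ by an edge if $b_{1,s}=b_{1,t}$ or $b_{2,s}=b_{2,t}$. The transposition of an edge lies in $G_1\cup G_2$. Each $\gamma\in G$ preserves every connected component of this graph, so it is a product of fewer than $n$ transpositions within components. Each of these is a product of fewer than $2n$ edge transpositions along a path. This proves the claim.

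Fix such a factorization $\gamma=\tau_1\cdots\tau_m$ for each $\gamma$. Then

$$I-T_\gamma=\sum_{i=1}^m(I-T_{\tau_i})\,T_{\tau_{i+1}\cdots\tau_m}.$$

Each summand has operator norm at most 2, and $E_j(I-T_{\tau_i})=0$ when $\tau_i\in G_j$. Average over $\gamma\in G$, and assign each summand to a subgroup containing its $\tau_i$. This gives linear operators $D_1,D_2$ with

$$I-E_G=D_1+D_2,\qquad E_jD_j=0,\qquad \|D_jv\|\le4n^2\|v\|.$$

Let $d=E_1u-E_2u$. Since $E_GE_j=E_G$, we have $E_Gd=0$, and hence $d=D_1d+D_2d$. We may therefore define

$$v=E_1u-D_1d=E_2u+D_2d.$$

The first expression gives $E_1v=E_1u$, and the second gives $E_2v=E_2u$. Also $\|v\|\le(1+8n^2)\max_j\|E_ju\|$.

Put $\Lambda u=E_0v$. This is a function on $\Omega_\theta$ and is linear in $u$. It satisfies (2.4) because $E_jE_0=E_j$ and $\|E_0v\|\le\|v\|$. ∎

**Lemma 4 (Exact two-key extraction).** For large $n$, every $\theta$ and all admissible key sets, there are maps $f_j:\mathcal A_j^n\to\mathcal K_j$ and a conditional distribution $\kappa(k_1,k_2|\mathbf a_1,\mathbf a_2)$ with the following properties. If $(\mathbf A_1,\mathbf A_2)$ is uniform on $\Omega_\theta$ and $(K_1,K_2)$ is drawn from $\kappa$, then

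1. $K_j$ is exactly uniform and independent of $(\mathbf A_{\bar j},K_{\bar j})$, for $j=1,2$;
2. $\Pr\{K_1=f_1(\mathbf A_1),\,K_2=f_2(\mathbf A_2)\}\ge1-2/n$.

*Proof.* Take $f_1,f_2$ from Lemma 1, and let $\lambda=1-1/n$. For fixed $(k_1,k_2)$ write $\chi_j=\chi_j^{k_j}$ and

$$g_j=\chi_j-E_{\bar j}\chi_j.$$

Then $g_j$ does not depend on $k_{\bar j}$, and

$$E_{\bar j}g_j=0,\qquad \sum_{k_j}g_j=0.\tag{2.5}$$

Define

$$\kappa(k_1,k_2|\cdot)=\frac{(1+\lambda g_1)(1+\lambda g_2)-\lambda^2\Lambda(g_1g_2)}{L_1L_2}.\tag{2.6}$$

Each factor $1+\lambda g_j$ corrects one key, and the last term removes their interaction.

*The last term is small.* Write $g_2=(\chi_2-1)-(E_1\chi_2-1)$. The function $\chi_2-1$ depends only on $\mathbf a_2$, and $E_2g_1=0$. Hence, by (2.2),

$$|E_2(g_1g_2)|=\big|E_2\big(g_1\,(E_1\chi_2-1)\big)\big|\le n^{-5}E_2|g_1|\le 2n^{-5}E_2\chi_1\le4n^{-5}.$$

The same bound holds for $E_1(g_1g_2)$. By Lemma 3, for $n\ge144$,

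$$\|\Lambda(g_1g_2)\|\le36n^{-3}\le\frac1{4n^2}.\tag{2.7}$$

*$\kappa$ is a conditional distribution.* By (2.2),

$$1+\lambda g_j\ge\lambda\chi_j+1-\lambda(1+n^{-5})\ge\lambda\chi_j+\frac1{2n}.$$

Together with (2.7), this gives

$$\kappa(k_1,k_2|\mathbf a_1,\mathbf a_2)\ge\lambda^2\,\mathbf 1\{f_1(\mathbf a_1)=k_1,\ f_2(\mathbf a_2)=k_2\}\ge0.\tag{2.8}$$

By (2.5) and the linearity of $\Lambda$, the values (2.6) sum to one over $(k_1,k_2)$. Property 2 follows from (2.8).

*Independence.* Expand (2.6) and apply $E_2$. By (2.4) and (2.5),

$$\Pr\{K_1=k_1,K_2=k_2\mid\mathbf A_2=\mathbf a_2\}=\frac{1+\lambda (E_2g_2)(\mathbf a_2)}{L_1L_2}.$$

The right side does not depend on $k_1$. This is property 1 for $j=1$, and the case $j=2$ is symmetric. ∎

## III. Problem Formulation and Main Results

The channel $P(y_1,y_2|x)$ is memoryless and time-invariant, and its alphabets are finite. A code of length $N$ has messages $W_j\in\{1,\dots,M_j\}$. The input $X_t$ is a function of $W_1,W_2$, the transmitter's private randomness, and the past outputs $Y_1^{t-1},Y_2^{t-1}$. Receiver $j$ observes only $Y_j^N$ and forms the estimate $\psi_j(Y_j^N)$. As in [13], each feedback link delivers the true output and is not overheard by the other receiver. No key is shared in advance.

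Entropies and the error probability are computed for independent uniform messages. A sequence of codes with $N\to\infty$ *carries* the nonnegative pair $(R_1,R_2)$ if its error probability over $P$ tends to zero and $\liminf\frac1N\log M_j\ge R_j$ for $j=1,2$. Fano's inequality then gives $\log M_j=O(N)$ and $H(W_j|Y_j^N)=o(N)$.

We define four regions. Each consists of the pairs carried by a sequence of codes that meets one further condition for $j=1,2$.

- **Weak secrecy, $\mathcal C_s^f$ (the region of [13]).** $\liminf\frac1NH(W_j|Y_{\bar j}^N)\ge R_j$.
- **Perfect secrecy, $\mathcal C_p^f$.** For every code in the sequence, the law of $Y_{\bar j}^N$ given $(W_1,W_2)=(w_1,w_2)$ does not depend on $w_j$.
- **Universal perfect secrecy, $\mathcal C_u^f$.** The preceding condition holds when the same codes are run over any memoryless time-invariant channel $P'$ with the same alphabets.
- **Output entropy, $\mathcal C_e^f$.** $\liminf\frac1NH(Y_j^N|Y_{\bar j}^N)\ge R_j$. No secrecy is required of these codes.

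All four regions are closed, by a diagonal argument. Perfect secrecy gives $I(W_j;Y_{\bar j}^N|W_{\bar j})=0$ for every joint distribution of the messages.

**Theorem 1.** For every finite-alphabet memoryless broadcast channel with noiseless feedback from both receivers,

$$\mathcal C_u^f=\mathcal C_p^f=\mathcal C_s^f=\mathcal C_e^f.\tag{3.1}$$

The codes achieving $\mathcal C_u^f$ can be chosen so that the error probability vanishes uniformly over the message pairs.

*Proof.* Clearly $\mathcal C_u^f\subseteq\mathcal C_p^f\subseteq\mathcal C_s^f$. Also

$$H(W_j|Y_{\bar j}^N)\le H(Y_j^N|Y_{\bar j}^N)+H(W_j|Y_j^N),$$

so $\mathcal C_s^f\subseteq\mathcal C_e^f$.

It remains to show that $\mathcal C_e^f\subseteq\mathcal C_u^f$. We repeat a code with large output entropies, apply Lemma 4 to the outputs, and use the two keys as one-time pads in the next block. If the observed type is unsuitable, the transmitter encrypts with fresh random keys instead. This may cause a decoding error, but it never causes leakage. Section IV gives the details. ∎

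The next theorem shows what can happen when the eavesdropper's output is not fed back.

**Theorem 2.** Suppose that only $W_1$ is sent and only $Y_1$ is fed back. Suppose also that $P(y_1,y_2|x)=P(y_1|x)P(y_2|x)$ and that the matrix $P(y_2|x)$, with rows indexed by $x$, has linearly independent rows. Then the largest rate achievable with perfect secrecy over $P$ is

$$\max_{P(x)}\min\{I(X;Y_1),\,H(Y_1|X)\}.\tag{3.2}$$

*Proof.* See Appendix A. ∎

**Remark 1.** Let $Y_1=X$ be binary, and let $Y_2$ be the output of a binary symmetric channel with crossover probability $0<q<1/2$. The weak secrecy capacity is $h(q)$ without feedback [2]. Feedback cannot increase it, since $H(Y_1|Y_2)\le h(q)$ for every input law. Under perfect secrecy, however, the largest rate is $0$ without Receiver 2's feedback, by Theorem 2, and $h(q)$ with it, by Theorem 1.

Finally, we bound the possible gain in rate. Let $\mathcal C^{\rm out}$ be the closure of the set of nonnegative pairs that satisfy

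$$R_j\le\min\{I(U_j;Y_j),\ H(Y_j|U_{\bar j},Y_{\bar j})\},\qquad j=1,2,\tag{3.3}$$

for some finite-alphabet Markov chain $(U_1,U_2)\to X\to(Y_1,Y_2)$.

**Theorem 3.** For every channel as in Theorem 1,

$$\mathcal C_s^f\subseteq\mathcal C^{\rm out}\subseteq2\,\mathcal C^{\rm key}.$$

There is a channel for which $\mathcal C_s^f\not\subseteq c\,\mathcal C^{\rm key}$ for every $c<2$.

*Proof.* The inclusions are proved in Appendix B, and the channel is given in Section V-A. ∎

**Remark 2.** Theorem 1 upgrades every valid inner bound on $\mathcal C_s^f$ to perfect secrecy. Two bounds in [13] do not hold as stated there, and we do not use them.

- In the hybrid inner bound [13, Thm. 2], let $Y_1=Y_2$ be the output of a binary symmetric channel with crossover probability $0<p<1/2$. Take $U_1=V_1=X$ uniform and the other auxiliaries constant. The bound then admits $R_1=\min\{h(p),1-h(p)\}>0$, although the two receivers are identical.
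- The outer bound [13, Thm. 4] forces $R_1=0$ when $Y_2=X$, whereas the rate (3.2) is achievable. Its auxiliaries contain future outputs, so feedback breaks the stated Markov chain. The entropy terms in (3.3) follow that bound, with past outputs in place of future ones.

## IV. Proof of Theorem 1

Let $(R_1,R_2)\in\mathcal C_e^f$. Call Receiver $j$ *active* if $R_j>0$. Fix $\zeta>0$ with $4\zeta<R_j$ for each active $j$.

*Definitions:*

Take a code from the sequence that shows $(R_1,R_2)\in\mathcal C_e^f$, and call it the *inner code*. Write $\ell$ for its length and $\varepsilon$ for its error probability. Regard its messages $C_j$ as elements of the cyclic groups $\mathbb Z_{m_j}$. Define

$$F=\big(C_1-\psi_1(Y_1^\ell),\ C_2-\psi_2(Y_2^\ell)\big),\qquad A_j=(Y_j^\ell,F).\tag{4.1}$$

Through the feedback, the transmitter knows $A_1$ and $A_2$. Over any channel, $C_j$ is a function of $A_j$.

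Over $P$ we have $H(F)\le1+\varepsilon\log(m_1m_2)$. We may therefore choose the inner code so that $\varepsilon<1/2$ and

$$H(F)\le\ell\zeta,\qquad \log m_j\ge\ell(R_j-\zeta),\qquad H(Y_j^\ell|Y_{\bar j}^\ell)\ge\ell(R_j-\zeta).\tag{4.2}$$

It follows that

$$H(A_j|A_{\bar j})\ge H(Y_j^\ell|Y_{\bar j}^\ell)-H(F)\ge\ell(R_j-2\zeta).\tag{4.3}$$

The channel to an active receiver has positive capacity. Otherwise its output would be independent of the messages, and $\varepsilon\ge1-1/m_j\ge1/2$.

*Code construction:*

The scheme has $B$ blocks. Each block consists of $n$ runs of the inner code followed by a short announcement. Put

$$n_j=\left\lfloor \frac{n\ell(R_j-4\zeta)}{\log m_j}\right\rfloor\le n$$

if $j$ is active, and $n_j=0$ otherwise. Let $\mathcal K_j=\mathbb Z_{m_j}^{\,n_j}$ and $L_j=|\mathcal K_j|$. The message for Receiver $j$ is $w_j=(w_{j,2},\dots,w_{j,B})\in\mathcal K_j^{B-1}$.

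Call a joint type $\theta$ of $n$ pairs $(A_1,A_2)$ *good* if

$$H_\theta(F)\le2\ell\zeta\quad\text{and}\quad H_\theta(A_j|A_{\bar j})\ge\ell(R_j-3\zeta)\ \text{ for each active } j.\tag{4.4}$$

The key sets are admissible for every good type, with $\delta=\ell\zeta$. For large $n$, let $f_1^\theta,f_2^\theta,\kappa^\theta$ be given by Lemma 4.

The announcement is $(\theta,\mathbf F)$ if the type is good, and a failure symbol otherwise. By (T2), it takes at most $2^{3n\ell\zeta}$ values for large $n$. It is sent to each active receiver in turn by an ordinary channel code for $P$, without feedback or encryption. A fixed length $\lceil cn\ell\zeta\rceil$ suffices for vanishing maximal error probability, where $c$ depends only on $P$.

*Encoding procedure:*

In block $b$ the transmitter does the following.

1. It forms the inner messages $\mathbf C_{j,b}\in\mathbb Z_{m_j}^n$. For $b=1$ they are independent and uniform. For $b\ge2$, the first $n_j$ entries of $\mathbf C_{j,b}$ are $w_{j,b}+K_{j,b-1}$, and the other entries are fresh uniform symbols.
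2. It runs the inner code $n$ times. Run $i$ sends the $i$-th entries of $\mathbf C_{1,b}$ and $\mathbf C_{2,b}$, using fresh randomness and only the feedback from that run.
3. It computes $(\mathbf A_{1,b},\mathbf A_{2,b})$ from (4.1), and their joint type $\theta_b$.
4. If $\theta_b$ is good, it draws $(K_{1,b},K_{2,b})$ from $\kappa^{\theta_b}(\cdot|\mathbf A_{1,b},\mathbf A_{2,b})$. Otherwise it draws two fresh independent uniform keys.
5. It sends the announcement.

Steps 2–5 are the same in every block. They depend on the past and on the messages only through $(\mathbf C_{1,b},\mathbf C_{2,b})$.

*Decoding procedure:*

An active Receiver $j$ decodes each announcement, and declares an error if it finds a failure symbol. Otherwise it obtains $\mathbf A_{j,b}$, and hence $\mathbf C_{j,b}$. It estimates $w_{j,b}$ by subtracting $f_j^{\theta_{b-1}}(\mathbf A_{j,b-1})$ from the first $n_j$ entries of $\mathbf C_{j,b}$.

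*Equivocation analysis for Receiver 2:*

Let the actual channel be an arbitrary $P'$. Let $O_2$ be Receiver 2's output during the announcement of a block, and put

$$V=(\theta,\mathbf A_2,K_2,O_2).$$

Thus $V$ contains everything that Receiver 2 observes in that block.

First consider a single block in which $(\mathbf C_1,\mathbf C_2)$ is uniform. We call this the *reference block*. Its $n$ pairs $(A_1,A_2)$ are i.i.d., with a law that depends on $P'$. By (T1), given $\theta$ they are uniform on $\Omega_\theta$, whatever $P'$ is.

Hence $K_1$ is uniform and independent of $(\theta,\mathbf A_2,K_2)$. For good types this is Lemma 4, and for the other types it follows from Step 4. The announcement is a function of $(\theta,\mathbf A_2)$, and $O_2$ is produced from it by fresh channel noise. Therefore $K_1$ is uniform and independent of $V$.

Since $\mathbf C_2$ is a function of $V$, there is a conditional distribution $\nu$ such that

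$$\Pr\{V=v,K_1=k\mid\mathbf C_2=\mathbf c_2\}=\frac{\nu(v|\mathbf c_2)}{L_1}.\tag{4.5}$$

Equation (4.5) gives the law of $(V,K_1)$ whenever Steps 2–5 are run with $\mathbf C_1$ uniform and $\mathbf C_2=\mathbf c_2$.

Now fix the messages $(w_1,w_2)$, and write $V^b=(V_1,\dots,V_b)$. We prove by induction on $b$ that

- (a) $K_{1,b}$ is uniform and independent of $V^b$;
- (b) the law of $V^b$ does not depend on $w_1$.

Block 1 is a reference block, so both statements hold for $b=1$.

Assume them for $b-1$. The vector $\mathbf C_{2,b}$ is determined by $w_{2,b}$, by $V_{b-1}$ and by fresh symbols. Its conditional law given $V^{b-1}$ therefore does not involve $w_1$. By (a) and Step 1, the vector $\mathbf C_{1,b}$ is uniform given $(V^{b-1},\mathbf C_{2,b})$. Thus (4.5) applies and gives

$$\Pr\{V_b=v,K_{1,b}=k\mid V^{b-1}\}=\frac1{L_1}\sum_{\mathbf c_2}\Pr\{\mathbf C_{2,b}=\mathbf c_2\mid V^{b-1}\}\,\nu(v|\mathbf c_2).\tag{4.6}$$

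The right side depends on neither $k$ nor $w_1$. This proves (a) and (b) for $b$.

Receiver 2's entire output is a function of $V^B$. Hence, for every $P'$ and every $w_2$, its law does not depend on $w_1$.

*Equivocation analysis for Receiver 1:*

Exchange the indices. Lemma 4 provides both independence properties for the same $\kappa^\theta$, so the same code is perfectly secret in both directions.

*Error probability and rates:*

Let the channel be $P$, and fix any message pair. In a reference block the pair $(K_1,K_2)$ is uniform. By Step 1 and induction, $(\mathbf C_{1,b},\mathbf C_{2,b})$ is then uniform for every $b$. Each block therefore has the marginal law of the reference block.

A decoding error requires one of the following events in some block.

- The type is not good. This has probability $o(1)$ as $n\to\infty$, by (4.2), (4.3), the law of large numbers and the continuity of entropy.
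- An announcement is decoded wrongly. This has probability $o(1)$.
- The type is good, but $K_j\ne f_j^\theta(\mathbf A_j)$ for some $j$. This has probability at most $2/n$.

For fixed $B$, the error probability thus tends to zero uniformly over the message pairs. The rate of an active receiver tends to

$$\frac{B-1}{B}\cdot\frac{R_j-4\zeta}{1+c\zeta}.$$

Letting $B\to\infty$ and $\zeta\to0$ gives $(R_1,R_2)\in\mathcal C_u^f$. ∎

## V. Examples

### A. Dueck-type Example

Dueck's original channel [19], a special case of the first example in [13], shows that the factor in Theorem 3 is sharp. The input is $X=(X_0,X_1,X_2)\in\{0,1\}^3$, and

$$Y_j=(X_0,\ X_j\oplus Z),$$

where $Z$ is a uniform noise bit common to both outputs.

In Dueck's code, $X_1$ and $X_2$ carry uncoded message bits, except in the last channel use, and $X_0$ carries the preceding noise bit. Both receivers decode without error. Receiver $j$'s output is a function of $W_j$ and the noise, so $(1,1)\in\mathcal C_s^f$.

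In (2.3), the bit $X_j\oplus Z$ is independent of $(Q,U_1,U_2,X)$. The sum constraint therefore gives

$$\begin{aligned}
R_1+R_2&\le I(Q;X_0)+I(U_1;X_0|Q)+I(U_2;X_0|Q)-I(U_1;U_2|Q)\\
&\le I(Q,U_1,U_2;X_0)\le1.
\end{aligned}$$

Hence $(1,1)\notin c\,\mathcal C^{\rm key}$ for $c<2$.

### B. Blackwell-type Example

The second example of [13] can be written as

$$X=(X_1,X_2)\in\{00,10,11\},\qquad Y_j=X_j\oplus Z_j,\tag{5.1}$$

where $Z_1,Z_2$ are independent $\mathrm{Bern}(p)$ noises. Let $S(p)$ be the largest value of $R_1+R_2$ in the region (3.1), and let $\varphi=(1+\sqrt5)/2$.

**Theorem 4.** For the channel (5.1) with feedback from both receivers, as $p\to0$,

$$S(p)=2\log\varphi+\Big(2-\frac2{\sqrt5}\Big)\,p\log\frac1p+O(p).\tag{5.2}$$

Without feedback, the weak secrecy sum capacity is at most

$$2\log\varphi-\frac2{\sqrt5}\,p\log\frac1p+O(p).\tag{5.3}$$

Thus a small amount of noise raises the secrecy sum capacity when there is feedback, and lowers it when there is none.

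*Proof.*

*Upper bounds.* By Theorem 3, $S(p)$ is at most the maximum of $H(Y_1|Y_2)+H(Y_2|Y_1)$ over input laws. This quantity is concave in the input law. It is also invariant under the symmetry $(x_1,x_2)\mapsto(1-x_2,1-x_1)$, which exchanges $00$ and $11$. We may therefore use the input law $(a,1-2a,a)$ with $0\le a\le1/2$. Call the resulting value $\Phi_p(a)$.

At $p=0$,

$$\Phi_0(a)=2(1-a)\,h\Big(\frac a{1-a}\Big),\qquad \Phi_0'(a)=2\log\frac{(1-2a)^2}{a(1-a)}.$$

The second derivative is negative on $(0,1/2)$. The maximizer is $a^*=(5-\sqrt5)/10$, and

$$\Phi_0(a^*)=2\log\frac{1-a^*}{1-2a^*}=2\log\varphi.$$

For $p>0$, the output $01$ has probability $2ap+O(p^2)$, and the other output probabilities change by $O(p)$. Since $\Phi_p=2H(Y_1,Y_2)-H(Y_1)-H(Y_2)$, uniformly for $a\in[0.2,0.4]$ we have

$$\Phi_p(a)=\Phi_0(a)+4ap\log\frac1p+O(p).\tag{5.4}$$

As $p\to0$, $\Phi_p\to\Phi_0$ uniformly on $[0,1/2]$. So for small $p$ the maximum of $\Phi_p$ is attained in $[0.2,0.4]$. On that interval, $\Phi_0(a)\le\Phi_0(a^*)-c_0(a-a^*)^2$ for some $c_0>0$. Moving $a$ away from $a^*$ therefore increases the first two terms of (5.4) by at most $O(p^2\log^2p)$. Consequently

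$$\max_a\Phi_p(a)=2\log\varphi+4a^*p\log\frac1p+O(p).\tag{5.5}$$

Since $4a^*=2-2/\sqrt5$, this is the upper bound in (5.2).

Without feedback, $H(Y_j^N|W_j,Y_{\bar j}^N)\ge H(Y_j^N|W_j,Y_{\bar j}^N,X^N)=Nh(p)$. By Fano's inequality,

$$H(W_j|Y_{\bar j}^N)\le I(W_j;Y_j^N|Y_{\bar j}^N)+o(N)\le\sum_tH(Y_{j,t}|Y_{\bar j,t})-Nh(p)+o(N).$$

Adding the two bounds gives $R_1+R_2\le\max_a\Phi_p(a)-2h(p)$, which proves (5.3).

*Lower bound.* Use the input law with $a=a^*$. Let $U_1,U_2$ be obtained from $X_1,X_2$ by independent flips of probability $s\in(0,1/2)$, independently of the channel noise. Put

$$\begin{aligned}
J_p&=I(U_1;Y_1)+I(U_2;Y_2)-I(U_1;U_2),\\
\Delta_p&=I(U_1,U_2;Y_1,Y_2)-J_p=H(U_1|Y_1)+H(U_2|Y_2)-H(U_1,U_2|Y_1,Y_2).
\end{aligned}$$

As $s\to0$, $J_0$ tends to $H(X_1,X_2)=2\log\varphi+I(X_1;X_2)$, which exceeds $2\log\varphi$. Fix $s>0$ with $J_0>2\log\varphi$. By continuity, $J_p>\Phi_p(a^*)$ for small $p$.

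We claim that $\Delta_p=O(p)$. At $p=0$ we have $\Delta_0=2h(s)-2h(s)=0$. Expand each conditional entropy in $\Delta_p$ as a sum over the conditioning values. The term with $(Y_1,Y_2)=01$ lies between $0$ and $2\Pr\{(Y_1,Y_2)=01\}=O(p)$. Every other term involves only probabilities that are positive at $p=0$, because $s>0$. Those terms are smooth in $p$ near zero, and the claim follows.

By symmetry, $I(U_1;Y_1)=I(U_2;Y_2)\ge J_p/2$. Lemma 2 therefore gives codes with $r_1=r_2=r$ for any $0\le r<J_p/2$. For these codes,

$$\begin{aligned}
H(Y_1^N,Y_2^N)&=I(W_1,W_2;Y_1^N,Y_2^N)+H(Y_1^N,Y_2^N|W_1,W_2)\\
&=N\big(2r+H(Y_1,Y_2|U_1,U_2)\big)+o(N).
\end{aligned}$$

Subadditivity and concavity of entropy give $H(Y_{\bar j}^N)\le NH(Y_{\bar j})+o(N)$. Subtracting,

$$\frac1NH(Y_j^N|Y_{\bar j}^N)\ge H(Y_j|Y_{\bar j})-\Delta_p-(J_p-2r)-o(1).$$

Here $H(Y_j|Y_{\bar j})=\Phi_p(a^*)/2$. Letting $r\uparrow J_p/2$, we see that $\mathcal C_e^f$ contains the pair

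$$R_1=R_2=\min\Big\{\frac{J_p}2,\ \frac{\Phi_p(a^*)}2-\Delta_p\Big\}=\frac{\Phi_p(a^*)}2+O(p).$$

Theorem 1 and (5.4) give the lower bound in (5.2). ∎

**Remark 3.** The secret key based expression evaluated in [13] uses $U_j=X_j$. Its sum rate is $2\log\varphi+O(p)$, so it misses the second term of (5.2). The hybrid expression there, at $\alpha=\beta=a^*$, gives $2\log\varphi+2h(p)$ for small $p$. This exceeds $S(p)$ and is therefore not achievable.

## VI. Conclusion

For the finite-alphabet memoryless BC-MSR with noiseless feedback from both receivers, perfect secrecy costs no rate, and it does not rely on knowledge of the channel law. The transmitter uses each eavesdropper's feedback to exchange a small leakage for a small decoding error. The guarantee assumes that each receiver feeds back all that it observes.

Theorem 1 does not give a single-letter formula for the common region. We also leave open the term of order $p$ in (5.2) and the case of three or more receivers. For the latter, our method would need a version of Lemma 3 for more than two conditional expectations.

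## Appendix A: Proof of Theorem 2

The first step is the usual rank argument from the study of perfect privacy; see, e.g., [20]. The encoder does not see $Y_2$, and the outputs are conditionally independent. Hence

$$P(y_2^N|w_1)=\sum_{x^N}P(x^N|w_1)\prod_{t=1}^NP(y_{2,t}|x_t).\tag{A1}$$

A Kronecker power of a matrix with linearly independent rows has linearly independent rows. So a code is perfectly secret if and only if $P(x^N|w_1)$ does not depend on $w_1$.

This is the perfect secrecy condition for the modified channel in which $Y_2$ is replaced by $X$. On the modified channel, feedback from Receiver 2 tells the transmitter nothing new. Theorems 1 and 3 therefore apply to it.

Theorem 3 gives the upper bound (3.2). Conversely, fix $P(x)$ and take constant composition codes for Receiver 1, with compositions tending to $P(x)$ and rates tending to $I(X;Y_1)$. They satisfy $H(Y_1^N|X^N)=NH(Y_1|X)+o(N)$. Hence $(\min\{I(X;Y_1),H(Y_1|X)\},\,0)$ lies in $\mathcal C_e^f$ for the modified channel, and Theorem 1 makes it achievable with perfect secrecy. ∎

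## Appendix B: Proof of the Inclusions in Theorem 3

Take a sequence of codes showing that $(R_1,R_2)\in\mathcal C_s^f$. Let $T$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Put

$$U_j=(W_j,Y_1^{T-1},Y_2^{T-1},T),\qquad X=X_T,\qquad Y_j=Y_{j,T}.$$

The channel is memoryless, so $(U_1,U_2)\to X\to(Y_1,Y_2)$ is a Markov chain. By Fano's inequality,

$$NR_j-o(N)\le\sum_tI(W_j;Y_{j,t}|Y_j^{t-1})\le N\,I(U_j;Y_j).\tag{A2}$$

By weak secrecy, and Fano's inequality for both messages,

$$\begin{aligned}
NR_j-o(N)&\le H(Y_j^N|Y_{\bar j}^N,W_{\bar j})\\
&\le\sum_tH(Y_{j,t}|W_{\bar j},Y_1^{t-1},Y_2^{t-1},Y_{\bar j,t})=N\,H(Y_j|U_{\bar j},Y_{\bar j}).
\end{aligned}\tag{A3}$$

This proves $\mathcal C_s^f\subseteq\mathcal C^{\rm out}$.

Now let $(R_1,R_2)$ satisfy (3.3) for some $U_1,U_2$. Let $Q$ be uniform on $\{1,2\}$. Given $Q=j$, let $(U_j',X)$ have the law of $(U_j,X)$, and let $U_{\bar j}'$ be a new constant symbol. Then $Q$ is a function of $(U_1',U_2')$, so this law has the form required in (2.3). It satisfies $I(U_1';U_2'|Q)=0$ and

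$$I(U_j';Y_j|Q)=\tfrac12I(U_j;Y_j),\qquad H(Y_j|Q,U_1',U_2',Y_{\bar j})\ge\tfrac12H(Y_j|U_{\bar j},Y_{\bar j}).$$

Hence $(R_1/2,R_2/2)$ satisfies all the constraints in (2.3). Taking closures gives $\mathcal C^{\rm out}\subseteq2\,\mathcal C^{\rm key}$. ∎

## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[4] U. Maurer and S. Wolf, "Information-theoretic key agreement: From weak to strong secrecy for free," in *Proc. EUROCRYPT*, 2000.

[5] M. M. Mojahedian, M. R. Aref, and A. Gohari, "Perfectly secure index coding," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[6] M. M. Mojahedian, A. Gohari, and M. R. Aref, "On the equivalency of reliability and security metrics for wireline networks," arXiv:1609.04586.

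[7] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123, Springer, 2006.

[8] G. Bassi, P. Piantanida, and S. Shamai, "The wiretap channel with generalized feedback: Secure communication and key generation," arXiv:1507.07091.

[9] R. Liu, I. Marić, P. Spasojević, and R. D. Yates, "Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] P. Belzig, S. Ghosal, F. Salek, and G. Smith, "Quantum broadcast channels with mutually confidential messages," arXiv:2609.26750.

[11] L. Czap, V. M. Prabhakaran, C. Fragouli, and S. Diggavi, "Secret communication over broadcast erasure channels with state-feedback," arXiv:1408.1800.

[12] S. Yang, M. Kobayashi, P. Piantanida, and S. Shamai, "Secrecy degrees of freedom of MIMO broadcast channels with delayed CSIT," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

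[13] B. Dai, L. Yu, and Z. Ma, "Feedback coding schemes for the broadcast channel with mutual secrecy requirement," arXiv:1804.03426, 2018.

[14] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, 1972.

[15] P. Diaconis and L. Saloff-Coste, "Comparison techniques for random walk on finite groups," *Ann. Probab.*, vol. 21, 1993.

[16] T. Holenstein, "Parallel repetition: Simplification and the no-signaling case," *Theory of Computing*, vol. 5, 2009.

[17] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[19] G. Dueck, "Partial feedback for two-way and broadcast channels," *Inf. Control*, vol. 46, 1980.

[20] F. P. Calmon, A. Makhdoumi, and M. Médard, "Fundamental limits of perfect privacy," in *Proc. IEEE ISIT*, 2015.
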